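# The Optimal Regret of Bayesian Optimisation with Stationary Priors, Attained Without Hyper-Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimisation relies on a Gaussian process prior whose hyper-parameters are rarely known. Analyses of this difficulty usually aim to recover upper bounds built from the information gain, which can be far from the best possible regret. We characterise the best possible regret for an arbitrary stationary kernel, up to an additive $\sqrt T$ and factors $T^{o(1)}$ in the regret and in the kernel's spectrum. It is the regret of the hardest multi-armed bandit that the prior hides near its maximum. A single algorithm attains this regret with high probability, although it is given no kernel, no family of kernels and no range of length scales. The matching lower bound applies to policies that know the kernel. It holds for every kernel on a torus, and on a box when the near-optimal points are interior. For squared exponential and Matérn priors with unknown length scales $\theta_i$ and unknown smoothness, the algorithm has regret $T^{o(1)}\big(\sqrt T+\prod_i(1+1/\theta_i)\big)$.

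## 1 Introduction

Bayesian optimisation is widely used to tune other methods, but it has hyper-parameters of its own, and a poor estimate of them can stop it from converging [3]. Wang and de Freitas [19] began the study of this problem for noisy objectives. Their regret bound needs a known range of length scales and is governed by the shortest of them. Later methods shrink or balance length scales over time [1, 20]. These works treat worst-case functions in a reproducing kernel Hilbert space, where full adaptation to the kernel is impossible [12].

When the objective is drawn from the prior, the reference point is the known-kernel bound $\tilde O(\sqrt{T\gamma_T})$ of Srinivas et al. [16], where $\gamma_T$ is the maximum information gain. Extensions to a finite list of candidate priors pay polynomially in the length of the list [14, 21]. H. Wang [18] proves that GP-UCB with maximum likelihood has no regret for Matérn priors of known smoothness with parameters in a known range, and obtains rates under further conditions.

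However, $\sqrt{T\gamma_T}$ does not measure what knowledge of the kernel is worth. Scarlett [15] showed that the optimal regret is about $\sqrt T$ for smooth priors in one dimension, and Iwazaki [10] proved similar upper bounds for smooth kernels in higher dimensions. To our knowledge, the optimal regret for a general stationary prior has not been determined even when the prior is known.

We give upper and lower bounds in terms of one explicit function of the kernel. The upper bound is attained without knowing the kernel, and the lower bound holds even when it is known. The lower bound applies to a kernel whose spectrum is within a factor $T^{o(1)}$ of the given one, and we show that it would be false without such a qualification.

## 2 Bayesian optimisation

We maximise a function $f$ on the grid $\mathcal X=\{0,\dots,M-1\}^d$, which has $N=M^d$ points. In round $t\le T$ we choose $x_t\in\mathcal X$ and observe $y_t=f(x_t)+\epsilon_t$. We treat two geometries together. On the **torus**, $\mathcal X$ is the group $G=\mathbb Z_M^d$. On the **box**, it is a subset of $G=\mathbb Z^d$.

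Put $\ell=2+\log(NT)$. Positive constants $c,C$ depend only on the noise level and, on the box, on $d$. The letter $Q$ denotes a quantity of the form $\exp(C\sqrt{\ell\log\ell})$. All three may change from line to line.

The grid may be very fine. If $d$ is fixed and $\log M=(\log T)^{3/2}$, then $Q=T^{o(1)}$. For a Hölder continuous kernel on $[0,1]^d$ whose length scales are at least polynomially small in $T$, restricting to such a grid costs $o(1)$ expected cumulative regret, by Dudley's entropy bound.

### 2.1 Bayesian optimisation with stationary Gaussian processes

The objective is a zero-mean Gaussian process on $G$ with $\mathbb E f(x)f(x')=k(x-x')$ and $k(0)\le1$. Nothing else is assumed about $k$. It may be rough, anisotropic or oscillating, and it may have any number of length scales.

The geometry of the problem is set by second differences. Define $\rho\ge0$ by

$$\rho(u)^4=\operatorname{Var}\big[f(x+u)+f(x-u)-2f(x)\big]=6k(0)-8k(u)+2k(2u).$$

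Let $B(r)=\{u\in G:\rho(u)^2\le r\}$. On the box, we also require $\|u\|_\infty\le M/8$ in this definition.

### 2.2 An algorithm without hyper-parameters

The algorithm eliminates points in phases, in the spirit of [6, 11]. In each phase it surrounds the surviving points with a window that is nearly closed under addition. It then estimates $f$ on the window by soft thresholding [7] of Fourier coefficients. Greedy bases, small doubling and large spectra are standard tools of additive combinatorics [17].

**Greedy bases.** Scan a list of vectors in $\mathcal X-\mathcal X$. Keep a vector unless it is a $\{0,\pm1\}$-combination of those already kept. The kept vectors $u_1,\dots,u_r$ have distinct subset sums. Hence $2^r\le N$ on the torus and $2^r\le(2rM+1)^d$ on the box, so $r\le D:=\lceil C\ell\rceil$.

**Constants.** For a sufficiently large constant $C_0$, set

$$L=C_0\ell^2,\qquad m=\lceil10L\rceil,\qquad \Lambda=6m+3,\qquad J=\lceil\sqrt{\ell/\log\ell}\,\rceil,$$

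$$\kappa=N^{1/J},\qquad Y=4(1+\sigma)\sqrt L,\qquad \Theta=16\sqrt{\kappa L},$$

where $\sigma$ is the noise level. All of these, and $\Lambda^J$, are at most $Q$.

**Cells.** The torus is a single cell. On the box, split $\{0,\dots,M-1\}$ into $O(\Lambda^JD\ell)$ intervals, growing geometrically away from both ends. Choose them so that each has diameter at most $1/(4\Lambda^JD)$ times its distance from the ends. Cells are products of these intervals, and there are at most $Q$ of them.

**Windows.** Let $A$ be a non-empty subset of a cell. Pick $a\in A$, take a greedy basis of $A-a$, and let $P\supseteq A-a$ be the set of its $\{0,\pm1\}$-combinations. Write $jP$ for the $j$-fold sumset. On the box, the choice of cells ensures that $a+\Lambda^JP\subseteq\mathcal X$ and that $\|u\|_\infty\le M/8$ on $\Lambda^JP$.

Since $|\Lambda^JP|\le N$, there is a least $j<J$ with $|\Lambda^{j+1}P|\le\kappa|\Lambda^jP|$. Put

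$$U_0=\Lambda^jP,\qquad U=3U_0,\qquad V=\Lambda U_0,\qquad p=|V|/N.$$

Let $\beta$ be the uniform distribution on $U$. The window is the convolution power $w=\beta^{*(2m+1)}$, a symmetric distribution on $V$.

**The estimate.** Let $\Xi=(M^{-1}\mathbb Z/\mathbb Z)^d$ and $h_\xi(u)=\cos(2\pi\xi\cdot u)+\sin(2\pi\xi\cdot u)$. The functions $N^{-1/2}h_\xi$, $\xi\in\Xi$, form an orthonormal basis on $\mathcal X-a$. We estimate

$$g(u)=|V|\,w(u)f(a+u).$$

Draw $n$ independent shifts $z_t\sim w$, evaluate at $a+z_t$, and clip the observations to $\bar y_t\in[-Y,Y]$. Independently for each $t$ and $\xi$, draw $Z_{t\xi}\in\{-2Y,2Y\}$ with mean $\bar y_th_\xi(z_t)$. Set

$$\hat c_\xi=\frac1n\sum_tZ_{t\xi},\qquad \tau=4Y\sqrt{L/n},\qquad \hat g=p\sum_\xi \operatorname{soft}(\hat c_\xi)\,h_\xi,$$

where $\operatorname{soft}(c)=\operatorname{sign}(c)(|c|-2\tau)_+$.

**The test at accuracy $\eta$.** Let $\alpha=\eta/(4\kappa\Theta)$. Draw $\lceil2\Theta^2L\rceil$ uniform points of $V$. Measure $g$ at each by averaging $\lceil8(1+\sigma)^2\kappa^2L/\alpha^2\rceil$ new evaluations. Accept if every measurement is within $\alpha$ of $\hat g$ and

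$$|V|^{-1}\sum_{u\in(\mathcal X-a)\setminus V}\hat g(u)^2\le\alpha^2.$$

> **Algorithm 1.** Input: $\mathcal X$, $T$, $\sigma$. Stop after $T$ evaluations.
>
> Set $A_0=\mathcal X$. For $i=0,1,2,\dots$, with $\eta_i=2^{-i}$:
>
> 1. For each cell that meets $A_i$, build the window of the intersection.
> 2. On each window, compute $\hat g$ from fresh samples for $n=1,2,4,\dots$ until the test at accuracy $\eta_i$ accepts.
> 3. On each intersection, set $\hat f(a+u)=\hat g(u)/(|V|w(u))$.
> 4. Set $A_{i+1}=\{x\in A_i:\hat f(x)\ge\max_{A_i}\hat f-2\eta_i\}$.

The running time is polynomial in $N$ and $T$. The constants are large, and we make no claim that the algorithm is practical.

## 3 Theoretical analysis

We review the notions used in the analysis before stating the results.

### 3.1 Background: Regret and information gain

Let $x^*$ maximise $f$ on $\mathcal X$ and put $f^*=f(x^*)$. A point is **$\eta$-optimal** if $f(x)\ge f^*-\eta$. The cumulative regret is $R_T=\sum_{t\le T}(f^*-f(x_t))$. We write $\mathrm{Opt}_T(k)$ for the infimum of $\mathbb ER_T$ under the prior $k$ over all policies, including those that know $k$.

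The maximum information gain is $\gamma_T=\max\frac12\log\det(I+\sigma^{-2}\mathbf K)$, where $\mathbf K$ ranges over the kernel matrices of $T$ points, with repetition allowed.

### 3.2 Background: Noise and probability inequalities

The noise is i.i.d., independent of $f$ and $\sigma$-sub-Gaussian: $\mathbb Ee^{t\epsilon}\le e^{t^2\sigma^2/2}$ for all $t$. In the lower bound and in $\mathrm{Opt}_T$, it is $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

Besides Hoeffding's inequality, we use two results.

- **Freedman's inequality** [8]. If martingale differences are bounded by $b$ and their conditional variances sum to at most $v$, then their sum exceeds $\sqrt{2vL}+\frac23bL$ in absolute value with probability at most $2e^{-L}$.
- **Nazarov's inequality** [5]. Consider $N$ jointly Gaussian variables with arbitrary means and common variance $s^2$. Their maximum falls in a given interval of length $\Delta$ with probability at most $\Delta(\sqrt{2\log N}+2)/s$.

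### 3.3 Background: Spectral measures

Let $e_u(\omega)=\exp(2\pi i\,\omega\cdot u)$. Then $k(u)=\int e_u\,dS$ for a symmetric measure $S$ of mass $k(0)$. It lives on $\Xi$ for the torus and on $(\mathbb R/\mathbb Z)^d$ for the box.

Correspondingly, $f(x)=\int e_x\,dW$ for a Gaussian random measure $W$. When $\psi(-\omega)=\overline{\psi(\omega)}$, the variables $\int\psi\,dW$ are real and jointly Gaussian, with covariances $\int\psi\overline{\psi'}\,dS$. In particular $\rho(u)=\|1-e_u\|_{L^4(S)}$. So $\rho$ is symmetric and subadditive, and $\rho^2\le4$.

For stationary kernels, $k_1\preceq k$ means that their spectral measures satisfy $S_1\le S$. Equivalently, $f$ is in law the sum of a process with kernel $k_1$ and an independent stationary process.

### 3.4 Main result

Let $k_1\preceq k$ be a component with amplitude $s=\sqrt{k_1(0)}>0$. Its **effective number of arms** on a finite set $B$ is

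$$K(k_1,B)=\max_{w}\ \frac{s^4}{\mathbb E_{u,u'\sim w}\,k_1(u-u')^2},$$

where $w$ ranges over distributions on $B$ and $u,u'$ are independent. This equals $|B|$ if the component takes independent values on $B$, and $1$ if it is constant there.

A bandit with $K$ arms and gaps of size $s$ costs about $\min\{Ts,K/s\}$. Accordingly, for $\lambda\ge1$ define

$$\mathcal C_T(k,\lambda)=\sup_{0\ne k_1\preceq k}\ \min\Big\{Ts,\ \frac{K(k_1,B(\lambda s))}{s}\Big\}.$$

**Theorem 1 (upper bound, kernel unknown).** *Let $k$ be any stationary kernel with $k(0)\le1$, on the torus or the box. Let $\delta\in(0,1)$ and $\lambda=Q/\delta$. With probability at least $1-\delta-1/T$, Algorithm 1 satisfies*

$$R_T\le\lambda\big(\sqrt T+\mathcal C_T(k,\lambda)\big).$$

**Theorem 2 (lower bound, kernel known).** *Let $\lambda\ge1$. Let $k_1\preceq k$ have amplitude $s$, and suppose $K:=K(k_1,B(\lambda s))\ge C\ell^3$. There is a stationary kernel $k'$ with*

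$$c(\lambda\ell)^{-2}k\preceq k'\preceq k$$

*under which every policy has*

$$R_T\ge c\,\ell^{-5/2}\min\{Ts,K/s\}$$

*with probability at least $(\pi_0-e^{-2\ell})/9$. On the torus, $\pi_0=1$. On the box, $\pi_0$ is the probability under $k$ that all $C\lambda\ell^{3/2}s$-optimal points are at distance at least $M/4$ from the boundary.*

Components with $K<C\ell^3$ contribute at most $C\ell^{3/2}\sqrt T$ to $\mathcal C_T$. The two theorems therefore match above the level $\sqrt T$, which is unavoidable already for smooth one-dimensional priors [15].

**Corollary 3.** *On the torus, for every $k$ and $\delta$ there is a kernel $k'$ with $(\delta^2/Q)k\preceq k'\preceq k$ such that, under $k$ and with probability at least $1-\delta-1/T$, Algorithm 1 satisfies*

$$R_T\le(Q/\delta)\big(\sqrt T+\mathrm{Opt}_T(k')\big).$$

To interpret this, take any class of kernels, possibly depending on $T$, on tori with $Q=T^{o(1)}$. Suppose it is closed under changing the spectrum by factors $T^{o(1)}$. If each member admits regret $T^{b+o(1)}$ when known, with $b\ge1/2$, then Algorithm 1 achieves that rate on all of them with probability tending to one.

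The next result relates $\mathcal C_T$ to familiar quantities.

**Proposition 4.**

1. *For every $k$ and $\lambda$, we have $\mathcal C_T(k,\lambda)\le C\sqrt{T\gamma_T}$.*
2. *Let $k$ be a unit-variance squared exponential or Matérn kernel on $[0,1]^d$, restricted to $\mathcal X/M$, with arbitrary length scales $\theta_1,\dots,\theta_d$ and smoothness $\nu>0$. Then, with $C$ depending only on $d$ and $\nu$,*

$$\mathcal C_T(k,\lambda)\le(C\lambda)^C\Big(\sqrt T+\prod_i(1+1/\theta_i)\Big).$$

For the kernels studied in [19], short length scales thus have an additive cost, which depends on their true values. For Matérn kernels, the exponent $1/2$ replaces the exponent $(\nu+d)/(2\nu+d)$ of $\sqrt{T\gamma_T}$.

**Why the kernel is perturbed.** The optimal regret can change polynomially under logarithmic changes of the spectrum. On $\mathbb Z_M^2$ with $T=M^2$, take

$$k(u)=\tfrac12\big(\mathbf 1[u_1=0]+\ell^{-4}\mathbf 1[u=0]\big).$$

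With probability tending to one, the best row of the first component leads by at least $1/\ell$, while the second component is $O(\ell^{-3/2})$ everywhere. A policy can then find the best row, and its best point, in $\tilde O(\sqrt T)$ evaluations. Now apply Theorem 2 to the second component with $\lambda=6\ell^2$. It gives a kernel within logarithmic factors of $k$ whose regret is $\tilde\Omega(T)$. So Theorem 2 cannot hold with $k'=k$.

**Proof sketch.** The upper bound has three steps.

1. For every stationary process, the $\eta$-optimal points lie within $\rho$-distance about $\sqrt\eta$ of $x^*$ (Lemma 9). Sums and differences of such points remain nearly optimal (Lemma 10), so sampling from a window is cheap.
2. Well-separated Fourier coefficients are independent and symmetric, so thresholding errors cancel. The largest error is then comparable to the root mean square error (Proposition 6). This lets a few spot checks certify accuracy without a kernel.
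3. If the test rejects after $n$ samples, the spectrum contains a component of amplitude $s\approx\eta$ with about $ns^2$ arms (Lemma 8).

The lower bound amplifies such a component slightly relative to the rest of $f$. It then resamples the part of the component that the policy has learned. This produces a competing point whose value is nearly an independent copy of the maximum, and which beats the policy's choice with constant probability.

## 4 Conclusion

Up to sub-polynomial factors in the regret and the spectrum, the difficulty of a stationary prior is that of the hardest bandit hidden near its maximum. At this resolution, and above the level $\sqrt T$, knowing the hyper-parameters gives no advantage.

Three questions remain open. We have not matched $\mathrm{Opt}_T(k)$ for the unperturbed kernel. Our upper bound holds with high probability rather than in expectation. On the box, our lower bound does not cover maxima on the boundary.

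## A Proofs

Put $\zeta=e^{-L}$. Call a quantity **negligible** if it is at most $\zeta$ times a fixed polynomial in $N,T,L$.

A test uses at least $\eta^{-2}$ evaluations. So every phase that begins has $\eta_i\ge T^{-1/2}/2$, and there are at most $C\ell$ phases. For large $C_0$, negligible quantities are therefore smaller than any prescribed constant times $\min\{\tau,\alpha/\Theta\}$, for all $n\le T$.

### A.1 Concentration

Fix a window. Define

$$c_\xi=\sum_uw(u)f(a+u)h_\xi(u),\qquad\text{so that}\qquad g=p\sum_\xi c_\xi h_\xi.$$

Write $\hat\beta(\omega)=\sum_u\beta(u)e_u(\omega)$, which is real, and define $\hat w$ likewise. Put

$$\Gamma=\{\omega:|\hat\beta(\omega)|>0.95\},\qquad \Omega_\xi=(\xi+\Gamma)\cup(-\xi+\Gamma).$$

Outside $\Gamma$ we have $|\hat w|\le0.95^{2m+1}\le\zeta$.

**Lemma 5.**

1. *$|V|w\le\kappa$ everywhere, and $|V|w\ge1/\kappa$ on $P$.*
2. *$\Xi$ splits into at most $8\kappa/p$ classes with the following property. If $\xi\ne\xi'$ share a class, $\omega\in\Omega_\xi$ and $\omega'\in\Omega_{\xi'}$, then $\omega-\omega'\notin\Gamma$.*
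3. *There are centred Gaussian variables $b_\xi$, determined by $f$ and independent within each class, with $\operatorname{Var}b_\xi\le2S(\Omega_\xi)$ and $\operatorname{Var}(c_\xi-b_\xi)\le2\zeta^2$.*

*Proof.* (1) We have $w\le1/|U|\le\kappa/|V|$. Let $\beta_0$ be uniform on $U_0$. The distribution $\beta_0*\beta_0$ is supported on $2U_0$ and bounded by $1/|U_0|$. By symmetry and Cauchy–Schwarz,

$$\beta^{*2m}(2U_0)\ge|U_0|\,\langle\beta^{*2m},\beta_0*\beta_0\rangle=|U_0|\,\|\beta^{*m}*\beta_0\|_2^2\ge|U_0|/|V|\ge1/\kappa.$$

For $u\in P$, the set $u-U$ contains $2U_0$. Hence $w(u)=\beta^{*2m}(u-U)/|U|\ge1/(\kappa|V|)$.

(2) For $\omega\in\Gamma$, the character $u\mapsto e_u(\omega)$ is within $\sqrt{0.1}$ of a constant $\pm1$ in $L^2(\beta)$. A product of three such characters is within $\sqrt{0.9}$ of $\pm1$. Thus $|\hat\beta|>1/2$ on $\Gamma+\Gamma+\Gamma$.

Join $\xi$ to $\xi'$ when $|\hat\beta(\xi+\xi')|>1/2$ or $|\hat\beta(\xi-\xi')|>1/2$. Parseval's identity gives $\sum_{\xi\in\Xi}\hat\beta(\xi)^2=N/|U|$. So each $\xi$ is joined to at most $8N/|U|\le8\kappa/p$ frequencies, itself included. Greedy colouring gives the classes.

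(3) We have $c_\xi=\int\psi_\xi\,dW$ with

$$|\psi_\xi(\omega)|\le\big(|\hat w(\omega+\xi)|+|\hat w(\omega-\xi)|\big)/\sqrt2.$$

This is at most $\sqrt2$ everywhere and at most $\sqrt2\,\zeta$ outside $\Omega_\xi$. Put $b_\xi=\int_{\Omega_\xi}\psi_\xi\,dW$. Within a class the symmetric sets $\Omega_\xi$ are disjoint, because $0\in\Gamma$. So the $b_\xi$ of a class are uncorrelated and therefore independent. ∎

For $|c|\le2Y$, let $\Psi(c)$ be the expectation of $\operatorname{soft}$ applied to the average of $n$ independent $\pm2Y$-valued variables of mean $c$. For $|c|>2Y$, let $\Psi=\operatorname{soft}$. Then $\Psi$ is odd and $|\Psi(c)-c|\le2\tau$. A monotone coupling shows that $\Psi$ is 1-Lipschitz. The function

$$\chi(c)=\Psi(c)\mathbf 1[|c|>\tau]-c$$

is odd and satisfies $|\chi(c)|\le2\min\{|c|,\tau\}$.

Let $\mathcal G$ be the event that the following hold for every possible window, every $n\le T$, every $\xi$, every class $I$ and every $u\in\mathcal X-a$:

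$$\max_{\mathcal X}|f|\le Y/2,\qquad |c_\xi-b_\xi|\le2\zeta\sqrt L,\qquad b_\xi^2\le4L\,S(\Omega_\xi),\tag{1}$$

$$\Big|\sum_{\xi\in I}\chi(b_\xi)h_\xi(u)\Big|\le2\sqrt L\,\Big(\sum_{\xi\in I}\chi(b_\xi)^2\Big)^{1/2}.\tag{2}$$

Each individual inequality fails with probability at most $2e^{-L}$. For (1) this is a Gaussian tail bound. For (2), condition on the $|b_\xi|$ and apply Hoeffding's inequality [9] to their independent signs.

A window is determined by $a$ and at most $D$ basis vectors. So there are at most $e^{C\ell^2}$ inequalities, with $C$ independent of $C_0$. For large $C_0$ we get $\mathbb P(\mathcal G)\ge1-1/(3T)$. This union bound allows the algorithm to choose its windows from the data.

Write $E=\hat g-g$, and define

$$\|E\|^2=|V|^{-1}\sum_{u\in\mathcal X-a}E(u)^2,\qquad \mathcal E^2=p\sum_\xi\min\{b_\xi^2,\tau^2\}.$$

**Proposition 6.** *Fix $f\in\mathcal G$, a window and $n\le T$. With probability at least $1-4Ne^{-L}$ over the samples, and up to negligible additive terms,*

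$$\mathcal E\le\|E\|\le3\mathcal E,\qquad \|E\|_\infty\le15\sqrt{\kappa L}\,\mathcal E.$$

*Proof.* Clipping changes the mean of an observation by at most $\mathbb E|\epsilon|\mathbf 1[|\epsilon|>Y/2]\le\sqrt2\sigma\zeta$. So $\mathbb EZ_{t\xi}-b_\xi$ is negligible. By Hoeffding's inequality, $|\hat c_\xi-b_\xi|\le\tau$ for all $\xi$, except with probability $2Ne^{-L}$.

Let $H=\{\xi:|b_\xi|>\tau\}$. On this event, $\operatorname{soft}(\hat c_\xi)=0$ off $H$, and $\tau\le|\operatorname{soft}(\hat c_\xi)-b_\xi|\le3\tau$ on $H$. Parseval's identity gives the first claim.

For the second claim, fix $u$. On the same event, $\hat g(u)$ equals

$$X=p\sum_{\xi\in H}\operatorname{soft}(\hat c_\xi)h_\xi(u).$$

*Bias.* Up to a negligible term, $\mathbb EX-g(u)=p\sum_\xi\chi(b_\xi)h_\xi(u)$. Apply (2), and then Cauchy–Schwarz over the at most $8\kappa/p$ classes. This bounds the bias by $4\sqrt{8\kappa L}\,\mathcal E\le12\sqrt{\kappa L}\,\mathcal E$.

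*Fluctuation.* Reveal the independent vectors $Z_t=(Z_{t\xi})_\xi$ in order. Given the earlier vectors, $\mathbb E[\operatorname{soft}(\hat c_\xi)\mid Z_1,\dots,Z_t]$ is a $1/n$-Lipschitz function of $Z_{t\xi}$. It is affine, because $Z_{t\xi}$ takes only two values. So the $t$-th Doob martingale difference of $X$ is the centred version of

$$\frac pn\sum_{\xi\in H}v_\xi Z_{t\xi},$$

with predictable coefficients $|v_\xi|\le\sqrt2$. It is bounded by $6Yp|H|/n$.

The roundings are independent given the shift and the observation. Using this, $w\le\kappa/|V|$ and Parseval's identity,

$$\mathbb E\Big(\sum_Hv_\xi Z_{t\xi}\Big)^2\le4Y^2\sum_Hv_\xi^2+Y^2\sum_zw(z)\Big(\sum_Hv_\xi h_\xi(z)\Big)^2\le\frac{10\kappa Y^2|H|}{p}.$$

The conditional variances therefore sum to at most $10\kappa Y^2p|H|/n$. Since $p|H|\le\mathcal E^2/\tau^2$, Freedman's inequality gives

$$|X-\mathbb EX|\le2\sqrt\kappa\,\mathcal E+\mathcal E^2/(4Y),$$

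except with probability $2e^{-L}$.

Finally, $p\sum c_\xi^2=|V|\sum_uw(u)^2f(a+u)^2\le\kappa Y^2/4$, so $\mathcal E\le\sqrt\kappa\,Y$. The fluctuation is thus at most $3\sqrt\kappa\,\mathcal E$. A union bound over $u$ completes the proof. ∎

### A.2 Supporting lemmas

**Lemma 7.** *Suppose the conclusion of Proposition 6 holds. Except with negligible probability, the test behaves as follows.*

1. *If it accepts, then $|\hat f-f|\le\eta$ on $a+P$.*
2. *If $\mathcal E\le\alpha/(2\Theta)$, then it accepts.*

*Proof.* Since $|V|w\le\kappa$, all measurements are within $\alpha/2$ of $g$, except with negligible probability.

If $\mathcal E\le\alpha/(2\Theta)$, Proposition 6 gives $\|E\|_\infty\le\alpha/2$ and $\|E\|\le\alpha$. Since $g$ vanishes off $V$, the test accepts.

Now suppose $\|E\|_\infty>\eta/\kappa$. Proposition 6 gives $\|E\|\ge\|E\|_\infty/\Theta>4\alpha$. If the check outside $V$ passes, the average of $E^2$ over $V$ is at least $\frac{15}{16}\|E\|^2$. So $|E|\ge\|E\|/2>2\alpha$ on at least a fraction $1/(2\Theta^2)$ of $V$. Except with probability $e^{-L}$, the test draws such a point and rejects.

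Acceptance therefore implies $\|E\|_\infty\le\eta/\kappa$, and Lemma 5(1) gives the first claim. ∎

**Lemma 8.** *Let $s^2=\alpha^2/(512\,\Theta^2Y^2L\kappa)$, so that $s\ge\eta/Q$. On $\mathcal G$, if $\mathcal E>\alpha/(2\Theta)$ at sample size $n\le T$, then some $k_1\preceq k$ has amplitude $s$ and $K(k_1,V)\ge ns^2/2$.*

*Proof.* By (1), $\min\{b_\xi^2,\tau^2\}\le16Y^2L\min\{S(\Omega_\xi),1/n\}$. There are at most $8\kappa/p$ classes, so some class $I$ satisfies

$$\sum_{\xi\in I}\min\{S(\Omega_\xi),1/n\}\ge s^2.$$

Restrict $S$ to the disjoint symmetric sets $\Omega_\xi$, $\xi\in I$, and scale it down on each. This gives a symmetric measure $S_1\le S$ of mass $s^2$ with $S_1(\Omega_\xi)\le1/n$ for $\xi\in I$. For its kernel $k_1$, Lemma 5(2) gives

$$\mathbb E_{u,u'\sim w}k_1(u-u')^2=\iint\hat w(\omega-\omega')^2\,dS_1\,dS_1\le\frac{s^2}n+\zeta^2s^4\le\frac{2s^2}n.\qquad∎$$

### A.3 Properties of near-maximisers

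Near-maximisers of general Gaussian processes have been studied in the canonical metric [4, 13]. That metric is too weak here, since we must control second differences. The next lemma uses stationarity to run a perturbation argument in the metric $\rho$.

**Lemma 9.** *For all $\eta,y>0$,*

$$\mathbb P\big(\text{some }\eta\text{-optimal }x\text{ has }\rho(x-x^*)^2>y\eta\big)\le9D^2\sqrt{\log N}/y.$$

*Proof.* Write $q_u=|1-e_u|^2$, whose norm in $L^2(S)$ is $\rho(u)^2$. List $\mathcal X-\mathcal X$ in order of increasing $\rho$ and take its greedy basis $v_1,\dots,v_r$. Put

$$\varphi=\sum_{j:\rho(v_j)>0}q_{v_j}/\rho(v_j)^2.$$

This function is even and non-negative, and $\|\varphi\|_{L^2(S)}\le D$.

Every $u\in\mathcal X-\mathcal X$ is a $\{0,\pm1\}$-combination of basis vectors with $\rho(v_j)\le\rho(u)$. The triangle and Cauchy–Schwarz inequalities give $q_u\le D\rho(u)^2\varphi$ almost everywhere. Multiplying by $q_u$ and integrating,

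$$\int q_u\varphi\,dS\ge\rho(u)^2/D.\tag{3}$$

Let $h$ be an independent stationary Gaussian process with spectral measure $\varphi\,dS$, and let $t=\sqrt{\eta D/y}$. The process $f+th$ has the same law as $f+f_1$, where

$$f_1(x)=\int\big(\sqrt{1+t^2\varphi}-1\big)e_x\,dW.$$

The standard deviation of $f_1(x)$ is at most $t^2D/2$. The standard bound on Gaussian maxima [2] gives

$$\mathbb E\max(f+th)-\mathbb Ef^*\le\mathbb E\max f_1\le\tfrac12t^2D\sqrt{2\log N}.\tag{4}$$

On the event in the statement, choose a witness $x$ as a function of $f$. Then

$$\max(f+th)\ge f^*+th(x^*)+\big(t(h(x)-h(x^*))-\eta\big)_+.$$

Off the event, the same holds without the last term. Given $f$, the variable $h(x^*)$ is centred. By (3), the centred Gaussian $t(h(x)-h(x^*))$ has standard deviation at least $\eta$.

For a standard normal $Z$ we have $\mathbb E(Z-1)_+>0.083$. So the left side of (4) is at least $0.083\,\eta$ times the probability of the event. Rearranging proves the lemma. ∎

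**Lemma 10.** *For integers $n_j$, the Gaussian variable*

$$f\Big(a+\sum_jn_ju_j\Big)-f(a)-\sum_jn_j\big(f(a+u_j)-f(a)\big)$$

*has standard deviation at most $\big(\sum_j|n_j|\rho(u_j)\big)^2$.*

*Proof.* For complex numbers $z_i$ of modulus one, telescoping gives

$$\Big|\prod_iz_i-1-\sum_i(z_i-1)\Big|\le\sum_{i<i'}|z_i-1||z_{i'}-1|.$$

Also $\bar z-1=-(z-1)-|z-1|^2$. Apply these to the list containing $|n_j|$ copies of $e_{\operatorname{sign}(n_j)u_j}$ for each $j$. We obtain

$$\Big|e_{\sum n_ju_j}-1-\sum_jn_j(e_{u_j}-1)\Big|\le\Big(\sum_j|n_j||e_{u_j}-1|\Big)^2.$$

Take norms in $L^2(S)$ and use the triangle inequality in $L^4(S)$. ∎

### A.4 Proofs of the main results

**Proof of Theorem 1.** We work on the intersection of the following events.

- The event $\mathcal G$.
- The conclusions of Proposition 6 and Lemma 7 hold for every completed estimate and test. There are at most $T$ of these, and each uses fresh randomness. Given $f\in\mathcal G$, this fails with probability at most $1/(3T)$.
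- For every possible window and every $u\in V$, with one fixed representation $u=\sum n_ju_j$ having $|n_j|\le\Lambda^J$, the variable in Lemma 10 is within $\sqrt{2L}$ standard deviations of zero. This fails with probability at most $1/(3T)$.
- For every $i$ with $\eta_i\ge T^{-1/2}/2$, every $8\eta_i$-optimal $x$ has $\rho(x-x^*)^2\le(Q/\delta)\eta_i$. By Lemma 9, this fails with probability at most $\delta$.

By Lemma 7 and induction, $x^*\in A_i$ for all $i$. For $i\ge1$, every point of $A_i$ is $8\eta_i$-optimal.

The basis vectors of a window in phase $i$ are differences of points of $A_i$. So they satisfy $\rho(u_j)^2\le(Q/\delta)\eta_i$. In phase $0$ this holds because $\rho^2\le4$. Since $D\Lambda^J\le Q$, there are two consequences.

First, every query in phase $i$ has regret at most $(Q/\delta)\eta_i$. For $i\ge1$ this follows from Lemma 10, because $a$ and all the $a+u_j$ are $8\eta_i$-optimal. For $i=0$ it follows from (1).

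Second, subadditivity of $\rho$ gives $V\subseteq B(\lambda s)$, with $s$ as in Lemma 8 and $\lambda=Q/\delta$.

Suppose the test rejects at sample size $n\le T$. Lemmas 7 and 8 then give

$$\mathcal C_T(k,\lambda)\ge\min\{Ts,ns/2\}=ns/2,$$

so $n\le Q\,\mathcal C_T(k,\lambda)/\eta_i$. Sum over the doublings of $n$, the tests and the cells. Phase $i$ uses at most

$$Q\big(\mathcal C_T(k,\lambda)/\eta_i+1/\eta_i^2\big)$$

evaluations, whether or not it is completed. Its regret is at most $(Q/\delta)(\mathcal C_T(k,\lambda)+2\sqrt T)$.

There are at most $C\ell$ phases. Since $\mathcal C_T$ is non-decreasing in $\lambda$, enlarging $Q$ gives the statement. ∎

**Proof of Theorem 2.** Let $w$ attain $K$. Let $u$ be the difference of two independent draws from $w$, independent of everything else. It is symmetric, and $\rho(u)^2\le4\lambda s$. For every $z$,

$$\mathbb E\,k_1(z+u)^2=\iint e_z(\omega-\omega')\,|\hat w(\omega-\omega')|^2\,dS_1\,dS_1\le\mathbb E\,k_1(u)^2=s^4/K.\tag{5}$$

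For small constants $c_1,c_2$, set

$$\Delta=\frac{s}{200(\sqrt{2\log N}+2)},\qquad n=\Big\lfloor\frac{c_1K}{s^2\ell^2}\Big\rfloor,\qquad \vartheta=\frac{c_2}{(\lambda\ell)^2},\qquad k'=\frac{\vartheta k+k_1}2.$$

Then $(\vartheta/2)k\preceq k'\preceq k$. In this proof write $f=F+g$, where $F$ and $g$ are independent with kernels $\vartheta k/2$ and $k_1/2$.

*Step 1: conditioning on $F$.* Second differences of $F$ along possible values of $u$ have standard deviation at most $4\sqrt{c_2}\,s/\ell$. For small $c_2$, except with probability $e^{-2\ell}$,

$$|F(z+u)+F(z-u)-2F(z)|\le2\Delta\quad\text{for all }z\in\mathcal X\text{ and all possible }u.\tag{6}$$

On the box, we also require that all points within $Cs\sqrt\ell$ of the maximum of $F$ are at distance at least $M/4$ from the boundary. After rescaling $F$, this is the event defining $\pi_0$.

Together these events have probability at least $\pi_0-e^{-2\ell}$. Fix such an $F$, and take all probabilities below conditionally on it.

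*Step 2: resampling.* Fix a round $t\le\min\{n,T\}$. Let $\mathcal D$ consist of the policy's randomness, its first $t-1$ observations, and $n$ fictitious extra observations at $x_t$.

Given $\mathcal D$, the process $g$ is Gaussian with some mean $\mu$ and covariance $k_1/2-v$. Here $v$ is the positive semidefinite kernel explained by the observations. The usual posterior formula gives

$$v(x,x)\le\frac1{4\sigma^2}\sum_jk_1(x-x_j)^2,\tag{7}$$

where the sum runs over at most $2n$ observation points.

Given $\mathcal D$, draw a centred Gaussian process $\mu'$ with covariance $v$, independently of $g$. Then $g'=g-\mu+\mu'$ has the prior law of $g$ and is independent of $\mathcal D$. By stationarity, $\tilde g=g'(\cdot+u)$ has that law too, and $\mathcal D$, $u$ and $\tilde g$ are mutually independent.

Let $z$ maximise $F+\tilde g$ on $\mathcal X$, with maximum $\tilde f^*$, and put $x'=z+u$. Then

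$$f(x')=\tilde f^*+\big[F(z+u)-F(z)\big]+\mu(x')-\mu'(x').\tag{8}$$

*Step 3: error terms.* Since $u$ is independent of $(\mathcal D,z)$, inequalities (5) and (7) give

$$\mathbb E\,v(x',x')\le c_1s^2/(\sigma\ell)^2.$$

The law of total variance gives $\mathbb E\mu(x)^2=\mathbb Ev(x,x)$ for each fixed $x$. Since $x'$ is independent of $\mathcal D$, it follows that $\mathbb E\mu(x')^2=\mathbb Ev(x',x')$.

With probability at least $0.999$, we have $\mu'(x)^2\le C\ell\,v(x,x)$ and $|\tilde g(x)|\le Cs\sqrt\ell$ for all $x\in\mathcal X$. On the box, the second bound and Step 1 place $z$ at distance at least $M/4$ from the boundary, so $x'\in\mathcal X$.

Put $\hat y=F(x_t)+\mu(x_t)$. The extra observations give $\mathbb E(f(x_t)-\hat y)^2\le\sigma^2/n$.

Note that $\Delta^2\ge cs^2/\ell$. Choose $c_1$ small, and then the constant in $K\ge C\ell^3$ large. By Markov's inequality, with probability at least $0.99$,

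$$x'\in\mathcal X,\qquad|\mu(x')-\mu'(x')|\le\Delta,\qquad|f(x_t)-\hat y|\le\Delta.\tag{9}$$

*Step 4: the competitor wins.* The variables $f^*$ and $\tilde f^*$ have the same distribution function $\Phi_F$. By Nazarov's inequality it is continuous, and it increases by at most $0.01$ over any interval of length $\Delta$.

The variable $\hat y$ is independent of $\tilde f^*$, and $\hat y\le f^*+\Delta$ when (9) holds. Therefore

$$\mathbb P(\tilde f^*\le\hat y+4\Delta)=\mathbb E\,\Phi_F(\hat y+4\Delta)\le\mathbb E\,\Phi_F(f^*+5\Delta)+0.01\le0.56.$$

Given $(\mathcal D,\tilde g)$, the shift $u$ is still symmetric. By (6), $F(z+u)-F(z)\ge-\Delta$ with conditional probability at least $1/2$. Combining this with (8) and (9),

$$\mathbb P\big(f^*-f(x_t)\ge\Delta\big)\ge0.22-0.01>1/5.$$

This holds for every $t\le\min\{n,T\}$. So with probability at least $1/9$, at least a tenth of these rounds have regret at least $\Delta$. In that case

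$$R_T\ge\min\{n,T\}\Delta/10\ge c\,\ell^{-5/2}\min\{Ts,K/s\}.\qquad∎$$

**Proof of Corollary 3.** Take $\lambda$ from Theorem 1 and a component attaining at least half of $\mathcal C_T(k,\lambda)$.

If $K<C\ell^3$, then $\mathcal C_T\le2\sqrt{TK}\le Q\sqrt T$, and we take $k'=k$. Otherwise Theorem 2 gives $k'$ with $\mathrm{Opt}_T(k')\ge c\,\ell^{-5/2}\mathcal C_T$. In both cases the claim follows from Theorem 1. ∎

**Proof of Proposition 4.** Fix $k_1\preceq k$ with amplitude $s$, and let $w$ attain $K=K(k_1,B(\lambda s))$.

(1) Let $n=\lfloor\min\{T,K/s^2\}\rfloor\ge1$. Draw $n$ independent points from $w$ and translate them together into $\mathcal X$. Their $k_1$-kernel matrix $\mathbf A$ satisfies

$$\operatorname{tr}\mathbf A=ns^2,\qquad \mathbb E\operatorname{tr}\mathbf A^2\le ns^4+n^2s^4/K\le2ns^2.$$

Put $t=\min\{1/2,\sigma^{-2}\}$. Using $\log(1+x)\ge x-x^2/2$,

$$2\gamma_T\ge\mathbb E\log\det(I+t\mathbf A)\ge tns^2/2.$$

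Hence $\min\{Ts,K/s\}\le2ns\le2\sqrt{T\cdot ns^2}\le C\sqrt{T\gamma_T}$.

(2) By Cauchy–Schwarz,

$$k_1(0)-k_1(u)=\tfrac12\int|1-e_u|^2\,dS_1\le s\rho(u)^2/2.$$

So $k_1(u)\ge s^2/2$ whenever $\rho(u)^2\le s$. If $B(\lambda s)$ splits into $n_0$ pieces of $\rho$-diameter at most $\sqrt s$, then two draws from $w$ share a piece with probability at least $1/n_0$. Thus $K\le4n_0$.

For the kernels in question, $\rho(u)^4=\phi(r)$, where $r$ is the Euclidean norm of $(u_i/(M\theta_i))_i$. Their spectral densities give $\phi\ge c_3>0$ on $[1,\infty)$ and $\phi(r)\asymp r^{\min\{2\nu,4\}}$ on $(0,1]$. There is an extra factor $\log(e/r)$ when $\nu=2$, and the squared exponential kernel corresponds to $\nu=\infty$. In all cases,

$$\phi(tr)\le Ct^{\min\{2\nu,3\}}\phi(r)\qquad(0<t,r\le1).\tag{10}$$

Suppose $(\lambda s)^2<c_3$. Let $r_0$ be the largest value of $r$ on $B(\lambda s)$, so that $r_0<1$ and $\phi(r_0)\le(\lambda s)^2$. By (10), pieces of $r$-diameter $(C\lambda)^{-C}r_0$ have $\rho$-diameter at most $\sqrt s$. So $K\le(C\lambda)^C$, and

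$$\min\{Ts,K/s\}\le\sqrt{TK}\le(C\lambda)^C\sqrt T.$$

Otherwise $s\ge\sqrt{c_3}/\lambda$. By (10) with $r=1$, pieces of $r$-diameter $(C\lambda)^{-C}$ suffice. The whole domain splits into at most $(C\lambda)^C\prod_i(1+1/\theta_i)$ such pieces. Hence $K/s\le(C\lambda)^C\prod_i(1+1/\theta_i)$. ∎
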